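# Recovering bounded-degree linear gene networks beyond the Nyquist limit from time courses with randomly varying strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Genes interact in continuous time, but their expression is measured at long intervals. Beyond the Nyquist limit, networks with different topologies can generate identically distributed samples. We ask whether this ambiguity can be removed by integrating datasets that share a topology and differ in regulatory strengths.

**Results:** We study uniformly stable linear networks of $p$ observed genes, with bounded in-degree and out-degree and well-conditioned Gaussian process noise. Strengths and degradation rates are bounded and vary independently between datasets, with bounded conditional densities. At any fixed sampling interval, $m$ time courses of length $Cp^{C/m}$ determine the topology with high probability, even if a fraction $C^{-1}p^{-C/m}$ of each gene's measurements is replaced by outliers. Beyond the Nyquist limit, both requirements are necessary for exact recovery, up to the constants, even when every edge is strong. Order $\log p$ courses of constant length suffice, in polynomial time and with a constant fraction of outliers. The proof rests on a stability inequality for sparse matrix exponentials that is independent of $p$. Its constants depend on the sampling interval and are not explicit.

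**Conclusions:** In this model, variation between datasets resolves aliasing. Replicates with identical strengths, however numerous or long, cannot in general give exact recovery under a fixed fraction of outliers as $p$ grows.

## Background

The purpose of inferring a gene regulatory network (GRN) is to find which genes regulate which others directly. A single time course carries little information, so several are often combined. Wang et al. [1] do this with one set of regulatory strengths for all datasets. Liu, Wu and Zhang [2] require only a common topology, and they use a Huber group LASSO to enforce it while limiting the influence of outliers. They analyze their optimization algorithm and assess recovery empirically. For regression with a common support, the benefit of multiple datasets has been quantified in [3,4].

The method of [2] estimates the support of a discrete-time transition matrix. Under their zero-order-hold approximation, this support is the topology. The exact transition matrix, however, is a matrix exponential. It mixes direct with indirect regulation, and at slow sampling it has several plausible logarithms.

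This ambiguity is called aliasing. Phillips [5], Hansen and Sargent [6] and Blevins [7] study identification under aliasing in a fixed dimension, including the use of known restrictions on the coefficients. Yue et al. [8,9] pose the problem for unknown sparse networks. They determine the Nyquist limit and propose searching for a sparse logarithm beyond it, and they report that no robust algorithm was available in that regime. High-dimensional guarantees, such as those of Bento et al. [10] and Amorino et al. [11], require sufficiently fast sampling.

The closest idea appears in quantum learning. Cedillo Vayson de Pradenne, Cotler and Huang [12] show that one long-time evolution typically determines a random local Hamiltonian up to scale, using commutator bounds that are inverse polynomial in the system size. We also use random coefficients and commutation. Our problem involves an unknown directed graph and non-normal matrices, and it needs a bound that does not deteriorate with size.

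This study determines, up to constants in the exponent, how much the integration of datasets achieves beyond the Nyquist limit for stable Gaussian networks of bounded degree with randomly varying strengths. We show that a sparse competitor can omit a true edge only if a fixed polynomial in a bounded number of nearby coefficients almost vanishes. In one large dataset this may happen somewhere. It is unlikely to happen at the same edge in most datasets. To our knowledge, this gives the first guarantee of exact topology recovery for such networks at an arbitrary fixed sampling interval from $O(\log p)$ time points in total.

The Model section gives the assumptions. The Results section states the theorems, and the Conclusions section discusses their limits. The procedures and proofs are in the Method section.

## Model

A topology $G$ is a set of ordered pairs of distinct genes, where $(i,j)\in G$ means that $j$ regulates $i$. It is *$d$-sparse* if each gene has at most $d$ regulators and at most $d$ targets. The *free positions* of a $p\times p$ matrix are those in $G$ or on the diagonal. Let $\mathcal M(G)$ consist of the real matrices that vanish outside the free positions and have all entries in $[-L,L]$.

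Dataset $k\in\{1,\dots,m\}$ samples a linear stochastic differential equation at a fixed interval. Let $M(k)$ be its drift matrix multiplied by that interval. The samples satisfy

$$x_t(k)=A(k)x_{t-1}(k)+\xi_t(k),\qquad A(k)=e^{M(k)},\qquad t=1,\dots,n.\tag{1}$$

We make four assumptions.

**(A1) Common topology.** There is a $d$-sparse $G$ with $M(k)\in\mathcal M(G)$ for all $k$.

**(A2) Varying strengths.** The matrices $M(k)$ are random and independent. Each free entry has conditional density at most $\rho$, given the other entries of its matrix.

**(A3) Stability and noise.** For some $\kappa>1$, we have $\|A(k)^t\|_2\le\kappa(1-1/\kappa)^t$ for all $k$ and $t\geq0$. Given the matrices, all $x_0(k)$ and $\xi_t(k)$ are independent centred Gaussian vectors. Their covariances satisfy $\operatorname{Cov}x_0(k)\preceq\kappa I$ and $\operatorname{Cov}\xi_t(k)=\Omega(k)$, where $\kappa^{-1}I\preceq\Omega(k)\preceq\kappa I$.

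**(A4) Outliers.** An adversary who sees the matrices and the data may replace up to $\eta m(n+1)$ measurements of each gene by arbitrary numbers.

The bound $L$ may be any positive number, so any fixed sampling interval is allowed. Assumption (A2) is a smoothed model in the sense of [13]. It holds when arbitrary nominal strengths and degradation rates receive small independent uniform perturbations. The procedures use $d,L,\rho,\kappa$, but they do not use the laws of the $M(k)$ or the covariances $\Omega(k)$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,L,\rho,\kappa$. We write $\operatorname{avg}_k$ for $m^{-1}\sum_k$, and take $p\ge2$ and $0<\delta\le1/2$.

## Results

### Small examples

For the chain $1\to2\to3$, the entry $(e^M)_{31}$ is a positive multiple of $M_{32}M_{21}$. The support of the transition matrix therefore contains a false edge.

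Aliasing is a more serious obstacle. Let $E_{uv}$ denote the matrix units, and on four genes put

$$J_0=E_{12}-E_{21}+E_{34}-E_{43},\qquad J_1=E_{13}-E_{31}+E_{24}-E_{42}.\tag{2}$$

The networks $-I+\pi J_0$ and $-I+\pi J_1$ each consist of two negative feedback loops, and they have no edge in common. Both have exponential $-e^{-1}I$. With identity diffusion, their stationary samples have the same law.

### Recovery at any fixed sampling interval

**Theorem 1** *Assume (A1)–(A4). There is a constant $C=C(d,L,\rho,\kappa)$ for which the following hold.*

*(a) For every $m\geq 1$, the topology can be recovered exactly with probability at least $1-\delta$ whenever*

$$n\ge C(p/\delta)^{C/m},\qquad \eta\le C^{-1}(p/\delta)^{-C/m}.$$

*(b) If $m\ge\log(p/\delta)$, then $n\ge C$ and $\eta\le1/C$ suffice. In this case the procedure solves $p$ linear programs, each with $O(pm)$ variables and constraints, and uses $O(p^2mn)$ further arithmetic operations.*

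The probability is over both strengths and noise. No incoherence condition is needed, and feedback is allowed. Part (a) uses exhaustive search.

### Necessity of multiple different datasets

**Theorem 2** *Let $0<\sigma\le1/4$ and $p\ge4$. There is a family of models satisfying (A1)–(A3) with $d=1$, $L=\kappa=4$, $\rho=1/(2\sigma)$ and identity diffusion, in which*

$$|M_{ij}(k)|\ge\pi-\sigma\ \text{ on } G,\qquad \tfrac12\|M(k)-M(k)^T\|_2\le\pi+\sigma.$$

*Suppose that an estimator recovers $G$ with probability at least $1/2$ throughout this family. Then, with absolute constants:*

*(a) $n\ge cp^{1/(4m)}$, even without outliers.*

*(b) If the estimator succeeds against every adversary in (A4), then $\eta\le Cp^{-1/(8m)}$, whatever the value of $n$.*

*(c) If the family is changed so that one draw of the matrix serves for all datasets, these conclusions become $mn\ge cp^{1/4}$ and $\eta\le Cp^{-1/8}$.*

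Thus, for $L,\kappa\ge4$, $\rho\ge2$ and fixed $\delta$, the required length is $p^{\Theta(1/m)}$ and the tolerable outlier fraction is $p^{-\Theta(1/m)}$, up to constant factors. Keeping either one constant requires order $\log p$ datasets. Part (c) shows that the gain comes from the differences between the datasets.

For comparison, the usual principal-logarithm argument shows that strong edges cause no such difficulty below the Nyquist value $\pi$.

**Proposition 3** *Assume (A1), (A3) and (A4). Suppose that $|M_{ij}(k)|\ge\beta>0$ on $G$ and $\frac12\|M(k)-M(k)^T\|_2\le\omega<\pi$ for all $k$. Then $n\ge C(1+m^{-1}\log(p/\delta))$ and $\eta\le1/C$ suffice for exact recovery with probability at least $1-\delta$, where $C=C(d,L,\kappa,\beta,\omega)$.*

### A stability inequality independent of network size

The main ingredient of Theorem 1 is deterministic.

**Theorem 4** *For every $d$ and $L$ there is a finite set $\mathcal Q$ of nonzero real polynomials with the following property. Let $G$ and $F$ be $d$-sparse topologies on any finite number of genes, and let $(i,j)\in G\setminus F$. There are $Q\in\mathcal Q$, a list of distinct free positions of $G$, and weights $w_{uv}\ge0$ such that*

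$$|Q(M)|\le\sum_{u,v}w_{uv}\,|(e^B-e^M)_{uv}|\qquad\text{for all }M\in\mathcal M(G),\ B\in\mathcal M(F).\tag{3}$$

*Here $Q(M)$ is evaluated at the listed entries. If $|u|$ is the distance from $i$ in the undirected graph of $G\cup F$, the weights vanish outside the component of $i$ and satisfy $\sum_{u,v} w_{uv}2^{|u|+|v|}\le1$.*

There is no analogous result for strengths or signs. A $2\times2$ matrix whose eigenvalues have imaginary parts $\pm\omega$, with $0<\omega<2\pi$, has the form $aI+\omega J$ with $J^2=-I$. The matrix $aI+(\omega-2\pi)J$ has the same exponential and opposite edge signs.

The bound on the number of targets cannot be dropped from Theorem 4. Let $u+1$ regulate $u$ for $u\le p-2$ with strength near $20$. Let gene $p$ regulate all others with strength near $1$, and let the diagonal entries be near $-1$. Write $M'$ for the leading $(p-1)\times(p-1)$ block, $y$ for the column beside it, and $\mu=M_{pp}$. The vector $y$ enters $e^M$ only through $\phi(M')y$, where $\phi(z)=(e^z-e^\mu)/(z-\mu)$ vanishes at $\nu=\mu+2\pi\sqrt{-1}$. Put $r_1=1$ and $r_{u+1}=(\nu-M_{uu})r_u/M_{u,u+1}$. Then $|r_u|\le2^{1-u}$ and $(M'-\nu I)r=O(2^{-p})$. Replacing $y$ by $y-y_1\operatorname{Re}r$ deletes an edge and changes $e^M$ by only $O(2^{-p})$, throughout a box of coefficients of fixed width.

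## Conclusions

Liu, Wu and Zhang allowed strengths to differ because experiments are performed under different circumstances. Under (A1)–(A4), these differences are what make robust recovery from short, slowly sampled time courses possible. In the worst case, one dataset must have length polynomial in $p$ and tolerates only a vanishing fraction of outliers. Order $\log p$ different datasets remove both restrictions.

The constants in Theorem 1 come from a compactness argument and may be very large, so the theorem gives scaling laws rather than numerical advice on experimental design. The constants in the upper and lower exponents are not matched. Networks with hubs, unobserved genes or nonlinear kinetics are not covered.

## Method

Put $\Lambda=(4d+1)L$. For an undirected graph $H$ of degree at most $4d$, let $N_H$ be $L$ times the sum of the identity and the adjacency matrix. Define $N_G$ by ignoring directions in $G$. Entrywise,

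$$|A(k)|\le e^{N_G},\tag{4}$$

and $e^{N_G}$ is symmetric with row sums at most $e^\Lambda$. For a family of matrices $X(k)$, write

$$\|X\|_*=\max_{u,v}\operatorname{avg}_k|X_{uv}(k)|.$$

### Clipped group estimator

This step combines Huber's clipping [14] with a grouped version of the Yule–Walker linear program of Han, Lu and Liu [15]. Clip every observed value to $[-\alpha,\alpha]$, call the resulting vectors $z_t(k)$, and set

$$\hat\Sigma(k)=\frac1n\sum_{t=1}^nz_{t-1}(k)z_{t-1}(k)^T,\qquad \hat\Gamma(k)=\frac1n\sum_{t=1}^nz_t(k)z_{t-1}(k)^T.$$

The $u$th rows of $\hat A(1),\dots,\hat A(m)$ are obtained by solving

$$\min_{a}\ \max_v\operatorname{avg}_k\Big|\hat\Gamma_{uv}(k)-\sum_la_l(k)\hat\Sigma_{lv}(k)\Big|\quad\text{subject to}\quad\sum_l\max_k|a_l(k)|\le e^\Lambda.\tag{5}$$

This is a linear program with $O(pm)$ variables and constraints.

**Lemma 5** *Assume (A1), (A3) and (A4), and let $0<\varepsilon<1$. For a suitable $\alpha$ of order $\varepsilon^{-2}$, the conditions*

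$$n\ge C\varepsilon^{-8}\big(1+m^{-1}\log(p/\delta)\big),\qquad\eta\le c\varepsilon^6$$

*imply $\|\hat A-A\|_*\le\varepsilon$ with probability at least $1-\delta/3$. The constants do not depend on $\rho$.*

*Proof* Condition on the matrices. In each dataset put $\Sigma=\sum_{t\ge0}A^t\Omega(A^t)^T$. Then $\kappa^{-1}I\preceq\Sigma\preceq CI$, and $\operatorname{Cov}x_t$ converges to $\Sigma$ geometrically. By (A3), the whole trajectory is the image of a standard Gaussian vector under a linear map of norm at most $C$.

First suppose that there are no outliers. Each entry of $\hat\Sigma(k)$ or $\hat\Gamma(k)$ is a $C\alpha/\sqrt n$-Lipschitz function of this Gaussian vector, so its standard deviation is at most $C\alpha/\sqrt n$. Its mean differs from the corresponding entry of $\Sigma$ or $A\Sigma$ by at most $C/\alpha+C/n$, since third moments are bounded. The average over $k$ of its absolute error is $C\alpha/\sqrt{mn}$-Lipschitz in all the Gaussian variables. Outliers change this average by at most $8\alpha^2\eta$.

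Gaussian concentration [16] and a union bound now give, with probability at least $1-\delta/3$,

$$\|\hat\Sigma-\Sigma\|_*,\ \|\hat\Gamma-A\Sigma\|_*\le\zeta:=C\left(\frac1\alpha+\alpha\sqrt{\frac{1+m^{-1}\log(p/\delta)}n}+\alpha^2\eta\right).$$

By (4), the true rows are feasible in (5), with objective at most $(1+e^\Lambda)\zeta$. Let $y(k)$ be row $u$ of $\hat A(k)-A(k)$. The identity

$$(\hat A-A)\Sigma=\hat A(\Sigma-\hat\Sigma)+(\hat A\hat\Sigma-\hat\Gamma)+(\hat\Gamma-A\Sigma)$$

gives $\operatorname{avg}_k|(y\Sigma)_v|\le4e^\Lambda\zeta$ for every $v$. Hence

$$\kappa^{-1}\operatorname{avg}_k\|y\|_2^2\le\operatorname{avg}_k\,y\Sigma y^T\le\sum_v\max_k|y_v|\,\operatorname{avg}_k|(y\Sigma)_v|\le8e^{2\Lambda}\zeta.$$

Thus $\|\hat A-A\|_*\le C\sqrt\zeta$, which is at most $\varepsilon$ under the stated conditions. ∎

### Decoding algorithm

For a tolerance $\varepsilon$, the procedure for Theorem 1(a) has three steps.

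1. Compute $\hat A$ from (5).
2. Call a $d$-sparse topology $F$ *compatible* if there are $B(1),\dots,B(m)\in\mathcal M(F)$ with $\|e^B-\hat A\|_*\le\varepsilon$.
3. Return the edges common to all compatible topologies, or the empty set if none is compatible.

On the event of Lemma 5, $G$ is compatible, so no false edge is returned. It remains to show that no compatible topology omits a true edge.

### Identifiability analysis

We first derive polynomial equations from $e^B=e^M$. Let $h=\lceil\Lambda\rceil$ and

$$q(z)=z\prod_{r=1}^h(z^2+4\pi^2r^2).$$

Its roots are simple, and we denote their set by $Z$. Define linear maps on matrices by $\mathcal S(X)=MX-XM$ and $\mathcal T(X)=BX-XM$, and put

$$U=q(\mathcal S)(B),\qquad V=q(\mathcal T)(I).\tag{6}$$

Each entry of $U$ or $V$ is a polynomial in a bounded number of nearby entries of $M$ and $B$.

**Lemma 6** *In the setting of Theorem 4, restrict all matrices to the component $H$ of $i$ in the undirected graph of $G\cup F$, and put $E=e^B-e^M$. For all $a,b$ there are weights $w^{ab}_{uv}\ge0$, independent of $M$ and $B$, such that*

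$$|U_{ab}|+|V_{ab}|\le\sum_{u,v}w^{ab}_{uv}|E_{uv}|,\qquad\sum_{u,v}w^{ab}_{uv}2^{|u|+|v|}\le C(d,L)\,2^{|a|+|b|}.$$

*Proof* The series $g(z)=q(z)/(e^z-1)=\sum_sg_sz^s$ has radius of convergence $2\pi(h+1)>4\Lambda$. Both $\mathcal S$ and $\mathcal T$ have norm at most $2\Lambda$ for the entrywise maximum norm. Since $e^{\mathcal S}(X)=e^MXe^{-M}$ and $e^{\mathcal T}(X)=e^BXe^{-M}$, and since $B$ commutes with $e^B$,

$$U=g(\mathcal S)\big((BE-EB)e^{-M}\big),\qquad V=g(\mathcal T)\big(Ee^{-M}\big).$$

Write $N=N_H$ and $\mathcal N(X)=NX+XN$. Entrywise,

$$|U|+|V|\le\sum_s|g_s|\,\mathcal N^s\Big(\big(\mathcal N(|E|)+|E|\big)e^N\Big).$$

The $(a,b)$ entry of the right side is a linear form in $|E|$, whose coefficients we take as the weights. Evaluate it at $Y_{uv}=2^{|u|+|v|}$. As $NY\le2\Lambda Y$ and $YN\le2\Lambda Y$, its value is at most $(4\Lambda+1)e^{2\Lambda}\sum_s|g_s|(4\Lambda)^s\,Y_{ab}$. ∎

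To obtain bounds independent of $p$, we must also treat infinite networks. A *configuration* consists of a connected finite or countable graph $H$ of degree at most $4d$, a set $G$ of ordered pairs of adjacent vertices, and a marked pair $(i,j)\in G$. Let $M$ have independent indeterminates in its free positions and zeros elsewhere. Let $\mathbb K$ be the field of complex rational functions in these indeterminates. Call a matrix *locally finite* if every row and every column has finitely many nonzero entries.

**Lemma 7** *Let $B$ be a locally finite matrix over any extension field of $\mathbb K$. If $U=V=0$, then $B_{ij}\ne0$.*

*Proof* We may take the field to be algebraically closed. For a nonzero polynomial in the entries of $M$, define its absolute value to be $2^{-r}$, where $r$ is the least total degree in the off-diagonal variables among its monomials. This defines a non-archimedean absolute value on $\mathbb K$. Such an absolute value extends to every extension field [17], and we fix an extension.

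In this proof $|\cdot|$ denotes that absolute value. Call $x$ *integral* if $|x|\le1$, and write $x\equiv y$ if $|x-y|<1$. Nonzero polynomials in the diagonal variables have absolute value $1$. The off-diagonal variables have absolute value $1/2$.

Let $f$ be a univariate polynomial with integral coefficients. Then $f(M)$ is integral and $f(M)\equiv\operatorname{diag}(f(M_{uu}))$. Let $W$ be the ball of radius $s$ about a vertex $v$, and let $M_W$ be the corresponding principal submatrix. Extend $f(M_W)$ by zeros. If $a$ or $b$ is within distance $r\le s$ of $v$, then

$$|f(M)_{ab}-f(M_W)_{ab}|\le2^{r-s}.\tag{7}$$

Indeed, the difference is a sum over walks that leave $W$, and each such walk uses more than $s-r$ off-diagonal entries.

*Step 1: $B$ commutes with $M$.* Since $q(\mathcal S)(B)=0$ and $q$ has simple roots, Lagrange interpolation writes $B$ as a sum of locally finite matrices $X$ satisfying $\mathcal S(X)=\lambda X$, one for each $\lambda\in Z$. Suppose that $\lambda\ne0$ and that column $b$ of $X$ is nonzero. Choose $a$ to maximize $|X_{ab}|$.

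Let $W$ be the ball of radius $s$ about $b$, and let $\chi$ be the characteristic polynomial of $M_W$. From $(M-\lambda I)X=XM$ we obtain

$$\chi(M-\lambda I)X=X\chi(M).\tag{8}$$

The coefficients of $\chi$ are integral, and $\chi(z)\equiv\prod_{u\in W}(z-M_{uu})$. Each factor $M_{aa}-\lambda-M_{uu}$ has absolute value $1$, including when $u=a$. Thus row $a$ of $\chi(M-\lambda I)$ has a diagonal entry of absolute value $1$, and all its other entries are smaller. The $(a,b)$ entry on the left of (8) therefore has absolute value $|X_{ab}|$.

By Cayley–Hamilton and (7), the same entry on the right has absolute value at most $2^{-s}\max_u|X_{au}|$. Letting $s\to\infty$ gives a contradiction. Hence $MB=BM$.

*Step 2: $B$ is integral.* The equation $V=0$ now reads $q(B-M)=0$. Consequently $B-M=\sum_{\lambda\in Z}\lambda P_\lambda$, where each $P_\lambda$ is an idempotent that is a polynomial in $B-M$. Each is locally finite and commutes with $M$. Let $P$ be one of them. Fix a nonzero column $b$, and choose $v$ to maximize $|P_{vb}|$. It suffices to show that $|P_{vb}|\le1$.

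Let $W$ be the ball of radius $s$ about $v$. The eigenvalues of $M_W$ are integral, and reducing its characteristic polynomial shows that they can be labelled $\mu_u\equiv M_{uu}$, $u\in W$. Their differences have absolute value $1$. Therefore

$$f(z)=\prod_{u\in W\setminus\{v\}}\frac{z-\mu_u}{\mu_v-\mu_u}$$

has integral coefficients, and $f(M_W)$ has rank one. The matrix $\Pi=f(M)$ is integral and commutes with $P$. Also $\Pi_{vv}\equiv1$, and $\Pi_{va}\equiv0$ for $a\ne v$.

Let $o(1)$ denote a quantity whose absolute value tends to zero as $s\to\infty$. By (7) and the rank-one property, for fixed $a,u$,

$$\Pi_{au}\Pi_{vv}=\Pi_{av}\Pi_{vu}+o(1).$$

Put $t=(P\Pi)_{vv}/\Pi_{vv}$. Row $v$ of $P$ is fixed and finitely supported, so for each fixed $u$,

$$(\Pi P)_{vu}=(P\Pi)_{vu}=t\,\Pi_{vu}+o(1).\tag{9}$$

Multiply (9) by $P_{uv}$ and sum over the finite support of column $v$. Since $P^2=P$, this gives $t=t^2+o(1)$. It follows that $|t|\le1$ for large $s$, and then (9) gives $|(\Pi P)_{vb}|\le1$. The choice of $v$ and the form of row $v$ of $\Pi$ give $|(\Pi P)_{vb}|=|P_{vb}|$, as required.

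*Step 3: the marked entry is nonzero.* Since $B$ is integral, $MB=BM$ reduces to $(M_{aa}-M_{bb})B_{ab}\equiv0$. Thus $B_{ab}\equiv0$ for $a\ne b$. Reducing $q(B-M)=0$ then gives $B_{aa}\equiv M_{aa}+\lambda_a$ for some $\lambda_a\in Z$. In particular, $|B_{jj}-B_{ii}|=1$.

If $B_{ij}=0$, the $(i,j)$ entry of $MB=BM$ is

$$M_{ij}(B_{jj}-B_{ii})=\sum_{a\ne i,j}(B_{ia}M_{aj}-M_{ia}B_{aj}).$$

The left side has absolute value $1/2$. Every term of the finite sum on the right has absolute value less than $1/2$. This is impossible. ∎

*Proof of Theorem 4* Fix a configuration. Let $B$ have new indeterminates on the diagonal and at all ordered adjacent pairs except $(i,j)$, and zeros elsewhere. The entries of $U$ and $V$ generate the unit ideal of the polynomial ring $\mathbb K[B]$. Otherwise, the quotient by a maximal ideal containing them would be a field contradicting Lemma 7.

Write $1$ as a finite combination of these entries and clear denominators. This gives a polynomial identity

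$$Q(M)=\sum_{a,b}\big(f_{ab}(M,B)\,U_{ab}+\tilde f_{ab}(M,B)\,V_{ab}\big),\qquad Q\ne0,\tag{10}$$

with finitely many terms. Taking real or imaginary parts of the coefficients, we may assume that it is real.

All indices and variables in (10), and all walks defining the entries of $U,V$ that occur, lie in a ball of some radius $R$ about $i$. The same identity therefore holds in every configuration with an isomorphic $R$-ball, where isomorphisms preserve $G$ and the marked pair. Call it an identity of radius $R$.

One radius serves for all configurations. If not, choose for each $R$ a configuration with no identity of radius $R$. There are finitely many isomorphism types of balls of each radius. A diagonal argument thus produces a configuration each of whose balls about $i$ occurs in infinitely many members of the sequence. Its identity (10) transfers to those members, a contradiction.

Fix this common radius, and choose one identity for each of the finitely many types of ball. For $G,F,(i,j)$ as in the theorem, use the configuration given by the component of $i$ in $G\cup F$. The multipliers in (10) are bounded when all variables lie in $[-L,L]$. Lemma 6 now gives (3) and the bound on the weights, after each $Q$ is divided by a constant depending only on $d$ and $L$. ∎

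### Recovery analysis

**Lemma 8** *Assume (A1) and (A2), and put $\gamma=c(\delta/p)^{C/m}<1$ for suitable constants. With probability at least $1-\delta/3$,*

$$\operatorname{avg}_k|Q(M(k))|>\gamma\tag{11}$$

*for every $Q\in\mathcal Q$ and every list of distinct free positions at which it can be evaluated.*

*Proof* By (A2) and the chain rule, any $r$ distinct free entries of one matrix have joint density at most $\rho^r$, even conditionally on its other entries. For a fixed nonconstant polynomial $Q$, the subset of a fixed cube on which $|Q|\le t$ has volume $O(t^{1/\deg Q})$ [18]. Since $\mathcal Q$ is finite, there is $\theta>0$ such that $\Pr(|Q(M(k))|\le t)\le Ct^\theta$ for all choices and all $t>0$.

If (11) fails for one choice, then $|Q(M(k))|\le2\gamma$ in at least $m/2$ datasets. Let $s$ bound the number of variables of a member of $\mathcal Q$. By independence, the total failure probability is at most

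$$|\mathcal Q|\,p^{2s}\,2^m\big(C(2\gamma)^\theta\big)^{m/2}.$$

This is at most $\delta/3$ for a suitable choice of the constants in $\gamma$. ∎

*Proof of Theorem 1(a)* Run the decoding algorithm with $\varepsilon=\gamma/2$. Since $1+m^{-1}\log(p/\delta)\le(p/\delta)^{1/m}$, the hypotheses imply those of Lemma 5. Work on the events of Lemmas 5 and 8, where $G$ is compatible. If a compatible $F$ omitted an edge of $G$, averaging (3) would give

$$\operatorname{avg}_k|Q(M(k))|\le\|e^B-A\|_*\le2\varepsilon=\gamma,$$

contrary to (11). The output is therefore $G$. ∎

*Proof of Proposition 3* Let $\mathcal R$ be the rectangle $|\operatorname{Re}z|\le\Lambda+1$, $|\operatorname{Im}z|\le(\omega+\pi)/2$. Its image under the exponential has connected complement and avoids $(-\infty,0]$. By Runge's theorem, there are polynomials $f$ for which $f(e^z)-z$ is arbitrarily small on $\mathcal R$.

The numerical range of $M(k)$ lies in $\mathcal R$ at a fixed positive distance from its boundary, so the resolvent is uniformly bounded on that boundary. Cauchy's formula then provides a fixed $f$ with $\|f(A(k))-M(k)\|_2\le\beta/8$ for all $k$.

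By (4) and (5), $\|\hat AX\|_*$ and $\|XA\|_*$ are at most $e^\Lambda\|X\|_*$. Telescoping each power gives $\|f(\hat A)-f(A)\|_*\le C\|\hat A-A\|_*$, which Lemma 5 makes at most $\beta/8$. Thresholding $\operatorname{avg}_k|f(\hat A(k))_{ij}|$ at $\beta/2$ recovers $G$. ∎

### Lower bound analysis

*Proof of Theorem 2* Divide the genes into $\lfloor p/4\rfloor$ blocks of four. Each block has a label $a\in\{0,1\}$ and nominal matrix $-I+\pi J_a$, with $J_a$ as in (2). Any remaining genes are isolated, with nominal diagonal entry $-1$. In every dataset, add independent uniform perturbations from $[-\sigma,\sigma]$ to all free entries. Use unit sampling interval, identity diffusion and a stationary start.

The symmetric part of each $M$ lies between $-\frac32I$ and $-\frac12I$. Hence $\|A^t\|_2\le e^{-t/2}$, and both $\Omega=\int_0^1e^{sM}e^{sM^T}ds$ and the stationary covariance $\Sigma$ lie between $I/4$ and $I$. The stated properties of the family follow.

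Choose the labels independently and uniformly. The adversaries below act independently on the blocks. Let $P_0,P_1$ be the two laws of the observed data in one block, and put $\upsilon=\int\min(dP_0,dP_1)$. The best probability of finding all labels is $(1-\upsilon/2)^{\lfloor p/4\rfloor}$. Success with probability $1/2$ therefore requires

$$\upsilon\le C/p.\tag{12}$$

For $0<\varepsilon\le1$, let $\mathcal E$ be the event that all $8m$ perturbations in the block have magnitude at most $\varepsilon\sigma$. It has probability $\varepsilon^{8m}$. At zero perturbation, both labels give

$$(A,\Omega,\Sigma)=\big(-e^{-1}I,\ \tfrac12(1-e^{-2})I,\ \tfrac12I\big).$$

These matrices depend smoothly on the perturbations. On $\mathcal E$, using the same perturbation values for both labels, they differ by at most $C\varepsilon$.

(a) Conditionally on $\mathcal E$, the chain rule and convexity bound the Kullback–Leibler divergence between the two laws by $Cm(n+1)\varepsilon^2$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [19] gives

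$$\upsilon\ge\tfrac12\varepsilon^{8m}e^{-Cm(n+1)\varepsilon^2}.$$

Taking $\varepsilon=n^{-1/2}$ and using (12) yields $n\ge cp^{1/(4m)}$.

(b) Fix perturbations in $\mathcal E$. We couple the chains $x_t$ and $x_t'$ belonging to labels $0$ and $1$. Two laws with finite means admit a coupling that attains both their total variation distance and their Wasserstein distance $W_1$. It keeps their common mass fixed and transports the rest optimally, which is optimal because $W_1$ depends only on the difference of the laws [20].

Use this coupling initially and at every transition. From states $x,x'$, the two Gaussian transition laws have $W_1$ distance at most

$$e^{-1/2}\|x-x'\|_2+C\varepsilon(1+\|x'\|_2).$$

Their total variation distance is at most a constant times this expression. Induction gives $\mathbb E\|x_t-x_t'\|_2\le C\varepsilon$, and hence $\Pr(x_t\ne x_t')\le C\varepsilon$, uniformly in $t$.

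Take $\varepsilon=c\eta$. By Markov's inequality, with probability at least $1/2$ the coupled datasets differ at no more than $\eta m(n+1)$ time points. Under label $1$ and on $\mathcal E$, the adversary draws the coupled label-$0$ data and substitutes them whenever this bound holds. Under label $0$ it does nothing. Then $\upsilon\ge\frac12(c\eta)^{8m}$, and (12) gives $\eta\le Cp^{-1/(8m)}$.

(c) If one draw serves for all datasets, then $\Pr(\mathcal E)=\varepsilon^8$. Repeat (a) with $\varepsilon=(mn)^{-1/2}$, and (b) with $\varepsilon=c\eta$. ∎

### Implementation

When $m\ge\log(p/\delta)$, exhaustive search can be replaced by tests of bounded size. We first show that every edge is visible in the averaged transition matrices.

**Lemma 9** *Assume (A1), (A2) and $m\ge\log(p/\delta)$. There is a constant $\tau>0$ such that, with probability at least $1-\delta/3$, $\operatorname{avg}_k|A_{ij}(k)|>3\tau$ for all $(i,j)\in G$.*

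*Proof* Fix all entries of $M$ except $x=M_{ii}$, $y=M_{jj}$ and $z=M_{ij}$. The function $\varphi(x,y,z)=(e^M)_{ij}$ is entire and is bounded by $e^{\Lambda+|x|+|y|+|z|}$. All such functions, over all network sizes and all fixed entries, thus form a normal family.

We claim that zero is not a limit of this family. Put $z=1/L$ and $y=x>0$. Write $M=xP+M^0$, where $P$ projects onto coordinates $i,j$. The vector $u(t)=e^{t(M-xI)}e_j$ solves $u'=M^0u-x(I-P)u$, so it is bounded on $[0,1]$ uniformly in $x$. Variation of constants gives $(I-P)u=O(1/x)$. Therefore $(Pu)'=PM^0Pu+O(1/x)$, and

$$e^{-x}\varphi(x,x,z)=z\,\frac{\sinh\sqrt{zM_{ji}}}{\sqrt{zM_{ji}}}+O(1/x)$$

uniformly over the family. The quotient is read as $1$ when $M_{ji}=0$. Since $|zM_{ji}|\le1$, the main term is at least $(\sin1)/L$. A fixed large $x$ proves the claim.

The real zeros of a nonzero entire function form a null set. By normality, the volume of $\{|\varphi|\le t\}\cap[-L,L]^3$ therefore tends to zero with $t$, uniformly over the family. By (A2), we can choose $\tau$ so that $\Pr(|A_{ij}(k)|\le6\tau)\le e^{-8}/4$. As in Lemma 8, the total failure probability is at most $p^2e^{-4m}\le\delta/3$. ∎

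*Proof of Theorem 1(b)* Since $m\ge\log(p/\delta)$, we may take $\gamma$ in (11) to be a constant. Put $D=e^\Lambda/\tau$, and choose integers $\ell'\ge\ell\ge1$ with

$$2e^\Lambda2^{-\ell}\le\gamma/4,\qquad\sum_{s>\ell'-\ell}\Lambda^s/s!\le\gamma/8.$$

Choose a finite grid in $[-L,L]$, containing zero, such that rounding a matrix in $\mathcal M(F)$ to the grid changes each entry of its exponential by at most $\gamma/8$, for every $d$-sparse $F$. The grid does not depend on $p$, because absolute row sums are at most $\Lambda$. Set $\varepsilon=\min\{\tau,\ \frac14\gamma(D+1)^{-2\ell}\}$. The procedure is as follows.

1. Compute $\hat A$ from (5), with $\alpha$ chosen for this $\varepsilon$.
2. Let $G_0$ contain the off-diagonal pairs with $\operatorname{avg}_k|\hat A_{uv}(k)|\ge2\tau$. Stop if its undirected degree exceeds $D$.
3. For each $(i,j)\in G_0$, let $W$ and $W'$ be the balls of radii $\ell$ and $\ell'$ about $i$ in the undirected graph of $G_0$. Reject $(i,j)$ if some $d$-sparse $F\subseteq G_0\cap(W'\times W')$ omits it and satisfies
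$$\operatorname{avg}_k\ \min_B\ \max_{u,v\in W}|(e^B-\hat A(k))_{uv}|\le\gamma/2.\tag{13}$$
Here $B$ ranges over the grid-valued matrices in $\mathcal M(F)$ that vanish outside $W'\times W'$.
4. Return the pairs in $G_0$ that were not rejected.

As $\varepsilon$ is constant, Lemma 5 needs only $n\ge C$ and $\eta\le1/C$. Work on the events of Lemmas 5, 8 and 9. Then $G\subseteq G_0$. By (4), every pair in $G_0$ has $(e^{N_G})_{uv}\ge\tau$, so the procedure does not stop at step 2.

Suppose that $(i,j)\in G_0\setminus G$. Take $F=G\cap(W'\times W')$, and obtain $B(k)$ by restricting $M(k)$ to $W'$ and rounding. A walk from $W$ that leaves $W'$ has more than $\ell'-\ell$ steps. Restriction, rounding and estimation therefore contribute at most $\gamma/8$, $\gamma/8$ and $|W|^2\varepsilon\le\gamma/4$ to (13). The pair is rejected.

Suppose instead that an edge $(i,j)\in G$ is rejected, with topology $F$ and minimizers $B(k)$. Then

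$$\operatorname{avg}_k\max_{u,v\in W}|(e^{B(k)}-A(k))_{uv}|\le3\gamma/4.$$

Distances in $G\cup F$ are at least those in $G_0$, so the weights in (3) have total mass at most $2^{-\ell}$ outside $W\times W$. Hence

$$\operatorname{avg}_k|Q(M(k))|\le3\gamma/4+2e^\Lambda2^{-\ell}\le\gamma,$$

contrary to (11). The output is therefore $G$.

There are $O(p)$ pairs to test. Each test takes $O(m)$ operations, using a fixed finite table of matrix exponentials. Forming the sample covariances and $G_0$ takes $O(p^2mn)$ operations. ∎
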